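\documentclass{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,microtype,cite,enumitem}
\usepackage{algorithm,algorithmic,hyperref}
\def\A{\bm{A}}\def\B{\bm{B}}\def\C{\bm{C}}\def\E{\bm{E}}\def\G{\bm{G}}
\def\I{\bm{I}}\def\J{\bm{J}}\def\M{\bm{M}}\def\N{\bm{N}}\def\Pb{\bm{P}}
\def\Q{\bm{Q}}\def\U{\bm{U}}\def\V{\bm{V}}\def\W{\bm{W}}\def\X{\bm{X}}
\def\Y{\bm{Y}}\def\Z{\bm{Z}}\def\e{\bm{e}}\def\g{\bm{g}}\def\one{\bm{1}}
\def\De{\bm{\Delta}}\def\Ph{\bm{\Phi}}\def\Ga{\bm{\Gamma}}\def\La{\bm{\Lambda}}
\def\al{\bm{\alpha}}\def\wa{\bm{w}_{\bm{\alpha}}}\def\va{\bm{v}_{\bm{\alpha}}}
\def\real{\mathbb{R}}\def\Sc{\mathbb{S}}\def\T{\mathbb{T}}\def\K{\mathbb{K}}
\def\univ{\mathbb{I}}\def\fro{\mathrm{F}}\def\cO{\mathcal{O}}
\def\Ro{\mathcal{R}_{\Omega}}\def\Eo{\mathcal{E}_{\Omega}}\def\Hr{\mathcal{H}_r}
\def\Pt{\mathcal{P}_{\mathbb{T}}}\def\Ptl{\mathcal{P}_{\mathbb{T}_l}}
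\def\Pty{\mathcal{P}_{\mathbb{T}_Y}}
\newcommand{\la}{\langle}\newcommand{\ra}{\rangle}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\dev}{dev}
\DeclareMathOperator{\diag}{diag}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{asp}[thm]{Assumption}
\newtheorem{remark}{Remark}

\begin{document}
\title{Global Recovery Guarantees for Riemannian Euclidean Distance Geometry from a Single Concentration Estimate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Euclidean Distance Geometry (EDG) problem asks for $n$ points in $\real^r$ given some of their pairwise distances. Smith, Cai, and Tasissa showed that a Riemannian pseudo-gradient method converges linearly to the Gram matrix of the points. For fixed $r$, they need $\cO(n^{7/4}\log n)$ random distances after one-step hard thresholding, and $\cO(n\log^2 n)$ after a resampled initialization. We give a short proof of both guarantees and of the local convergence theorem behind them. We write every error as a displacement of a fixed auxiliary point configuration. In these coordinates a sample involves only two points, so one application of the matrix Bernstein inequality, with a one-line variance bound, supplies all the probabilistic estimates. No spectral information about the dual basis is needed. The argument also lowers the exponent $7/4$ to $5/3$.
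\end{abstract}

\section{Introduction}\label{sec:intro}

Distances are often easier to measure than positions. Sensors can range their neighbors, and spectroscopy reveals the separation of some pairs of atoms in a molecule. In both cases most distances are missing, and the task of locating the points from the others is the Euclidean distance geometry (EDG) problem \cite{liberti}.

Let $\bm{p}_1,\dots,\bm{p}_n\in\real^r$ sum to zero. Their Gram matrix $\X$, with $X_{ij}=\la\bm{p}_i,\bm{p}_j\ra$, has rank at most $r$ and determines them up to an orthogonal map. Each squared distance $X_{ii}+X_{jj}-2X_{ij}$ is linear in $\X$, so EDG is a low-rank completion problem in a non-orthogonal basis \cite{TL}.

Smith, Cai, and Tasissa \cite{SCT} adapted the Riemannian method of Wei, Cai, Chan, and Leung \cite{WCCL} to this basis. Their main results are a local convergence theorem and two global recovery guarantees \cite[Theorems 5.5, 5.7, and 5.9]{SCT}. The proof applies the matrix Bernstein inequality to six different sums. Bounding the six variances takes the spectrum of the correlation matrix of the basis, a Gershgorin estimate for a projected version of that matrix, and a formula for the sum of squares of the dual basis.

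We avoid these computations by changing coordinates. Regard the rows of a fixed matrix $\Ph$ as $n$ points. The symmetric part of $\Ph\B$ is, up to a factor of two, the first-order change in their Gram matrix when point $i$ moves by the $i$-th column of $\B$. A sampled pair $(i,j)$ sees only two columns of $\B$, and a given column is seen with probability $2/n$. This is the entire variance calculation. The matrix $\Ph$ need not be the true configuration, and its columns need not be independent. Appending a small multiple of the identity to it controls every tangent space near $\X$ at once. Appending the column space of the current iterate controls a resampling step.

\subsection{Contributions}
\begin{enumerate}[leftmargin=*]
\item {\bf One concentration estimate:} Lemma~\ref{lem:pairs} replaces the six estimates of \cite{SCT}. Our recovery guarantees use no bound on the norm of the sampling operator or of its one-sided restrictions, no transfer of restricted isometry between tangent spaces, and no separate asymmetric isometry. Beyond elementary linear algebra, we quote only the matrix Bernstein inequality.
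\item {\bf The three convergence theorems:} We prove them for the same algorithms and with the same rate, and the numerical constants of \cite{SCT} suffice. We restore two factors of the confidence parameter $\beta$ that were dropped there (Remarks~\ref{rem:I} and~\ref{rem:II}). A separate appendix closes a gap concerning the centering of trimmed iterates.
\item {\bf A smaller sample size:} With the other parameters fixed, one-step hard thresholding succeeds from $\cO(n^{5/3}\log n)$ distances.
\end{enumerate}

\subsection{Notation}
We write $\|\A\|$, $\|\A\|_\fro$, $\|\A\|_\infty$, and $\|\A\|_{2,\infty}$ for the spectral norm, the Frobenius norm, the largest absolute entry, and the largest row norm of $\A$. Its $i$-th row is $\A^{(i)}$, its pseudoinverse is $\A^+$, and $\sym(\A)=\frac12(\A+\A^\top)$. The trace inner product is $\la\cdot,\cdot\ra$, and $\e_{ij}=\e_i\e_j^\top$. For symmetric $\Y$, the orthogonal projector onto its range is $\Pb_Y$, and $\Q_Y=\I-\Pb_Y$. The centering matrix $\J=\I-\frac1n\one\one^\top$ satisfies $\|\J\A\|_{2,\infty}\leq2\|\A\|_{2,\infty}$. Calligraphic operators act on
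\[
\Sc=\{\Y\in\real^{n\times n}\mid\Y=\Y^\top,\ \Y\one=\bm{0}\},
\]
and their norms are induced by $\|\cdot\|_\fro$.

\subsection{Organization}
Section~\ref{sec:background} collects background, Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:alg} recalls the algorithm. Section~\ref{sec:analysis} states the results and derives the recovery guarantees. Appendices~\ref{app:pairs}--\ref{app:init} prove the supporting statements, and Appendix~\ref{app:idle} treats trimming without centering.

\section{Background}\label{sec:background}

\subsection{Dual Basis Approach to EDG}
Let $\univ=\{(i,j)\mid1\leq i<j\leq n\}$ and $L=|\univ|=n(n-1)/2$. For $\al=(i,j)$, the measurement matrix and its dual \cite{TL,LT} are
\[
\wa=(\e_i-\e_j)(\e_i-\e_j)^\top,\qquad \va=-\tfrac12\J(\e_{ij}+\e_{ji})\J.
\]
We need two facts about them. For $\Y,\Z\in\Sc$,
\begin{equation}\label{eq:dual}
\la\Z,\va\ra=-Z_{ij},\qquad
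\sum_{\al\in\univ}\la\Y,\wa\ra\va=-\tfrac12\J\left(\diag(\Y)\one^\top+\one\diag(\Y)^\top-2\Y\right)\J=\Y.
\end{equation}
The sample $\Omega$ is a list of $m$ independent uniform elements of $\univ$. The sampling operator and its relative error are
\[
\Ro\Y=\sum_{\al\in\Omega}\la\Y,\wa\ra\va,\qquad\Eo=\frac Lm\Ro-\mathcal{I}.
\]
For any family $(\M_{\al})_{\al\in\univ}$, put
\[
\dev_\Omega(\M_{\al})=\frac Lm\sum_{\al\in\Omega}\M_{\al}-\sum_{\al\in\univ}\M_{\al}.
\]
Then \eqref{eq:dual} gives $\Eo\Y=\dev_\Omega(\la\Y,\wa\ra\va)$.

\subsection{Riemannian Optimization}
The rank-$r$ matrices in $\Sc$ form a manifold. Its tangent space at $\Y$ and the orthogonal projection onto that space are
\[
\T_Y=\{\Z\in\Sc\mid\Q_Y\Z\Q_Y=\bm{0}\},\qquad\Pty\Z=\Z-\Q_Y\Z\Q_Y.
\]
The projection preserves $\Sc$ because $\Q_Y\one=\one$. We write $\T$ for the tangent space at $\X$ and $\T_l$ for the one at an iterate $\X_l$. Since $\Pb_Y\Z(\I+\Q_Y)=\Pb_Y\Z\Pb_Y+2\Pb_Y\Z\Q_Y$, every $\Z\in\Sc$ satisfies
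\begin{equation}\label{eq:split}
\Pty\Z=\sym\big(\Pb_Y\Z(\I+\Q_Y)\big),\qquad\|\Pb_Y\Z(\I+\Q_Y)\|_\fro\leq\sqrt2\,\|\Z\|_\fro.
\end{equation}
The hard thresholding map $\Hr$ keeps the $r$ eigenvalues of largest magnitude, with ties broken by a fixed rule. It preserves $\Sc$ and returns a best approximation of rank at most $r$. Hence, for $\X$ of rank $r$,
\begin{equation}\label{eq:EY}
\|\Hr(\W)-\X\|\leq2\|\W-\X\|,\qquad\|\Hr(\W)-\X\|_\fro\leq2\|\W-\X\|_\fro.
\end{equation}
If $\|\Hr(\W)-\X\|<\sigma_r(\X)$, then $\Hr(\W)$ has rank exactly $r$. This applies to every iterate below.

\section{Related Work}\label{sec:related}

\subsection{A Riemannian Approach to Matrix Completion}
The plan of contracting on tangent spaces after a thresholded or resampled start is due to Wei et al.\ \cite{WCCL}, and we keep it. Our projection bounds and trimming lemma are versions of theirs, proved again here. Cai, Lu, and You \cite{CLY} recently obtained nearly optimal guarantees for sampled entries with a different initialization. The tangential part of our identity \eqref{eq:identity} also appears in their Section 4.1. Isometry estimates on sets other than a single tangent space have been used for sampled entries in \cite{NW,ZN}. These results do not cover $\Ro$, which is neither self-adjoint nor positive.

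\subsection{Related Geometric Approaches to EDG}
The closest work is \cite{SCT}, from which we take the algorithms and the statements to be proved. Its sequel \cite{SCT2} treats Bernoulli sampling and an iteration built on a different, symmetric operator. Ghosh, Tasissa, and K\"ummerle \cite{GTK} prove a restricted isometry property on $\T$ and deduce local convergence of reweighted least squares. Li and Sun \cite{LS} prove global convergence, without sample splitting, for a factorized and projected pseudo-gradient method. They bound the non-tangent terms by two additional estimates that rest on a sharp random matrix inequality.

Several of our tools are classical. Describing changes of distance through displacements of points is the idea of the rigidity matrix \cite{AR}. With scalar blocks, Lemma~\ref{lem:pairs} is the usual Bernstein bound for a weighted random graph \cite{Oliveira}, and sums of this kind are used for distance matrices in \cite{ZLL}. Appendix~\ref{app:idle} uses the leave-one-out method of \cite{AFWZ,MWCC}. What we add is the free choice of the auxiliary configuration $\Ph$, which lets one block estimate handle tangent and non-tangent terms together.

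\section{The Riemannian Dual Basis Approach to EDG}\label{sec:alg}

Algorithm~\ref{alg:main} is \cite[Algorithm 2]{SCT}. It accesses $\X$ only through the sampled distances. If $\Ptl\G_l=\bm{0}$, the step size is immaterial and we set $\alpha_l=L/m$.

\begin{algorithm}[ht]
\caption{Riemannian Pseudo-Gradient Descent \cite{SCT}}\label{alg:main}
\begin{algorithmic}
\STATE\textbf{Input:} $\X_0\in\Sc$ of rank $r$
\FOR{$l=0,1,\dots$}
\STATE 1. $\G_l=\Ro(\X-\X_l)$
\STATE 2. $\alpha_l=\max\left\{\|\Ptl\G_l\|_\fro^2\,/\,\la\Ptl\G_l,\Ro\Ptl\G_l\ra,\ 0\right\}$
\STATE 3. $\X_{l+1}=\Hr(\X_l+\alpha_l\Ptl\G_l)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}\label{sec:analysis}

We use the following part of \cite[Assumptions 5.1--5.3]{SCT}.

\begin{asp}[Incoherence]\label{asp}
We have $n\geq3$, and $\X\in\Sc$ has rank $r$ and thin eigendecomposition $\U\La\U^\top$, with
\[
\|\U\|_{2,\infty}^2\leq\frac{\nu r}{128n},\qquad\|\X\|_\infty\leq\frac{\mu_1\sqrt r}{n}\|\X\|.
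\]
\end{asp}
Since $\|\U\|_\fro^2=r$, this normalization forces $\nu\geq128$. We also take $m\leq L$. That inequality is used in the proof of \cite[Lemma B.3]{SCT}, on which all three theorems there depend. We need it only to compare hypotheses with \cite{SCT} and in Appendix~\ref{app:idle}.

Fix $\beta>1$ and $0<\varepsilon_0<1/22$, and set
\[
\sigma=\sigma_r(\X),\qquad\kappa=\frac{\|\X\|}{\sigma},\qquad\delta=\frac{18\varepsilon_0}{1-4\varepsilon_0}<1,\qquad s=\sqrt{\frac{\beta n\log n}{m}}.
\]
Near $\X$, both the search directions and the error lie in a thin cone around $\T$. For $\rho>0$, define this cone and its restricted isometry constant by
\[
\K_\rho=\left\{\Z\in\Sc\ \middle|\ \|\Q_X\Z\Q_X\|_\fro\leq\sqrt2\,\rho\|\Z\|_\fro\right\},\qquad
\eta(\rho)=\max_{\Y,\Z\in\K_\rho\setminus\{\bm{0}\}}\frac{|\la\Z,\Eo\Y\ra|}{\|\Y\|_\fro\|\Z\|_\fro}.
\]

\begin{thm}[Restricted Isometry on a Cone]\label{thm:rip}
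Fix $\rho>0$. If $s\leq1/10$, then with probability at least $1-n^{1-\beta}$,
\[
\eta(\rho)\leq\frac{\nu rs}{8}+16ns\rho^2.
\]
\end{thm}
\begin{proof}
See Appendix~\ref{app:rip}.
\end{proof}

The next theorem is deterministic, so $\X_0$ may depend on $\Omega$. Its last assertion contains \cite[Theorem 5.5]{SCT}.

\begin{thm}[Local Convergence of Algorithm~\ref{alg:main}]\label{thm:local}
Suppose that
\begin{equation}\label{eq:criterion}
\rho\leq\varepsilon_0\qquad\text{and}\qquad\eta(\rho)\leq4\varepsilon_0.
\end{equation}
Then, for every rank-$r$ matrix $\X_0\in\Sc$ with $\|\X_0-\X\|_\fro\leq\rho\sigma$,
\begin{equation}\label{eq:linear}
\|\X_l-\X\|_\fro\leq\delta^l\|\X_0-\X\|_\fro\qquad\text{for all }l\geq0.
\end{equation}
In particular, this holds with $\rho=\dfrac{\sqrt m\,\varepsilon_0}{16n^{5/4}\sqrt{\beta\nu r\log n}}$ whenever
\begin{equation}\label{eq:old}
\begin{gathered}
\left\|\frac Lm\Pt\Ro\Pt-\Pt\right\|\leq\varepsilon_0,\qquad\|\Ro\|\leq\frac mL+4\sqrt{\frac{8m\log n}{n}},\\
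\max\{\|\Ro\Pt\|,\|\Pt\Ro\|\}\leq\frac mL+\frac{4m\sqrt n}{L}\sqrt{\frac{\beta\nu rn\log n}{3m}}.
\end{gathered}
\end{equation}
\end{thm}
\begin{proof}
See Appendix~\ref{app:local}.
\end{proof}

We will never need to verify \eqref{eq:old}, because Theorem~\ref{thm:rip} gives \eqref{eq:criterion} directly.

\subsection{Initialization}

\begin{lem}[One-Step Hard Thresholding]\label{lem:init}
If $s\leq1/10$, then with probability at least $1-n^{1-\beta}$ the matrix $\X_0=\Hr(\frac Lm\Ro\X)$ satisfies
\[
\|\X_0-\X\|_\fro\leq12\kappa\mu_1rs\,\sigma.
\]
\end{lem}
\begin{proof}
See Appendix~\ref{app:onestep}.
\end{proof}

\begin{thm}[Recovery Guarantee I]\label{thm:I}
Let $\X_0=\Hr(\frac Lm\Ro\X)$ and suppose that
\begin{equation}\label{eq:mI}
m\geq\max\left\{\left(\frac{\nu r}{16\varepsilon_0}\right)^2,\ \left(\frac{12\kappa\mu_1r}{\varepsilon_0}\right)^2,\ 110\left(\frac{\kappa^2\mu_1^2r^2n}{\varepsilon_0}\right)^{2/3}\right\}\beta n\log n.
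\end{equation}
Then \eqref{eq:linear} holds with probability at least $1-2n^{1-\beta}$.
\end{thm}
\begin{proof}
Put $\rho=12\kappa\mu_1rs$. The three terms of \eqref{eq:mI} give, in order, $\nu rs/8\leq2\varepsilon_0$, $\rho\leq\varepsilon_0$, and $16ns\rho^2\leq2\varepsilon_0$, the last because $110^{3/2}>1152$. The first also gives $s\leq1/10$. Theorem~\ref{thm:rip} now yields \eqref{eq:criterion}, Lemma~\ref{lem:init} yields $\|\X_0-\X\|_\fro\leq\rho\sigma$, and Theorem~\ref{thm:local} applies.
\end{proof}

\begin{remark}\label{rem:I}
The hypothesis printed in \cite[Theorem 5.7]{SCT} is
\[
m\geq\frac{8\beta\nu^2r^2}{3\varepsilon_0^2}\,n\log n\qquad\text{and}\qquad m\geq\frac{170\kappa\mu_1\sqrt{\beta\nu r^3}}{\varepsilon_0}\,n^{7/4}\log n.
\]
The argument there requires $\beta$ in place of $\sqrt\beta$, since a factor is dropped in the last display of the proof of \cite[Lemma 5.6]{SCT}. The first inequality covers the first term of \eqref{eq:mI}. Square the second inequality. Dividing by $m\leq n^2$ covers the second term. Dividing instead by $\sqrt m\leq n$ covers the third, provided $110^{3/2}\sqrt\beta\leq170^2\nu r/\varepsilon_0$. Thus Theorem~\ref{thm:I} implies the printed statement for all $\beta\leq10^9$, and the statement with the factor restored for every $\beta$.
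\end{remark}

The second initialization is \cite[Algorithms 3 and 4]{SCT}. For a rank-$r$ matrix $\Z\in\Sc$ with thin eigendecomposition $\V\La_Z\V^\top$, define
\begin{equation}\label{eq:trim}
\texttt{trim}(\Z)=\J\Ga\Z\Ga\J,\qquad\Ga=\diag(\gamma_1,\dots,\gamma_n),\qquad\gamma_i=\frac{a}{\max\{a,\|\V^{(i)}\|_2\}},\qquad a=\sqrt{\frac{\nu r}{n}}.
\end{equation}
The factors $\J$ subtract the centroid and change no distance. They are absent in \cite{SCT}, although $\Ga\Z\Ga$ need not lie in $\Sc$, where $\Ro$ is defined and unbiased. We analyze \eqref{eq:trim}, and Appendix~\ref{app:idle} shows that the two versions produce the same iterates with high probability.

\begin{algorithm}[ht]
\caption{Riemannian Resampling \cite{SCT,WCCL}}\label{alg:resample}
\begin{algorithmic}
\STATE Split $\Omega$ into consecutive batches $\Omega_0,\dots,\Omega_S$ of size $\hat m=m/(S+1)$
\STATE $\Z_0=\Hr\left(\frac{L}{\hat m}\mathcal{R}_{\Omega_0}\X\right)$
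\FOR{$l=0,\dots,S-1$}
\STATE 1. $\Y=\texttt{trim}(\Z_l)$
\STATE 2. $\Z_{l+1}=\Hr\left(\Y+\frac{L}{\hat m}\Pty\mathcal{R}_{\Omega_{l+1}}(\X-\Y)\right)$
\ENDFOR
\STATE\textbf{Output:} $\X_0=\Z_S$
\end{algorithmic}
\end{algorithm}

\begin{lem}[Riemannian Resampling]\label{lem:resample}
Suppose that
\begin{equation}\label{eq:batch}
\hat m\geq\max\{169\nu,\ 384\kappa^2\mu_1\}^2\,\kappa^2r^2\beta n\log n.
\end{equation}
Then, with probability at least $1-(S+1)n^{1-\beta}$,
\[
\|\Z_l-\X\|_\fro\leq\frac{2^{-l}\sigma}{32\kappa^2}\qquad\text{for }0\leq l\leq S.
\]
\end{lem}
\begin{proof}
See Appendix~\ref{app:resample}.
\end{proof}

\begin{thm}[Recovery Guarantee II]\label{thm:II}
Let $\X_0$ be the output of Algorithm~\ref{alg:resample}, with or without the factors $\J$ in \eqref{eq:trim}. Suppose that \eqref{eq:batch} holds and that
\[
2^S\geq\frac{\sqrt n}{32\varepsilon_0},\qquad m\geq\left(\frac{\nu r}{16\varepsilon_0}\right)^2\beta n\log n.
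\]
Then \eqref{eq:linear} holds with probability at least $1-(2S+2)n^{1-\beta}$.
\end{thm}
\begin{proof}
Put $\rho=\varepsilon_0/\sqrt n$. Lemma~\ref{lem:resample} gives $\|\X_0-\X\|_\fro\leq\rho\sigma$. Theorem~\ref{thm:rip} gives $\eta(\rho)\leq2\varepsilon_0+16s\varepsilon_0^2\leq4\varepsilon_0$, so Theorem~\ref{thm:local} applies. These steps fail with probability at most $(S+2)n^{1-\beta}$. By Lemma~\ref{lem:idle}, omitting the factors $\J$ adds at most $Sn^{1-\beta}$.
\end{proof}

\begin{remark}\label{rem:II}
Let $\ell=\log\big(n^{3/4}/(16\varepsilon_0)\big)>1$. In \cite[Theorem 5.9]{SCT} there are $S=\lceil6\ell\rceil$ rounds, the failure probability is $(6+24\ell)n^{1-\beta}$, and
\[
m\geq\max\left\{\frac{8\nu^2}{3\varepsilon_0^2},\ (2.3\times10^5)\nu^2\ell,\ (1.2\times10^6)\kappa^4\mu_1^2\ell\right\}\kappa^2r^2\beta n\log n.
\]
The factor $\beta$ is missing in print. Without it, letting $\beta\to\infty$ would assert recovery with probability one, even though all samples may be the same pair. Theorem~\ref{thm:II} contains the displayed statement, because $2^S\geq e^\ell$, $S+1\leq8\ell$, $8\cdot169^2<2.3\times10^5$, and $8\cdot384^2<1.2\times10^6$.
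\end{remark}

\section{Conclusion and Future Work}

The guarantees of \cite{SCT} follow from the fact that a distance involves two points, once errors are written as displacements of a suitable configuration. We have not optimized the dependence on $r$ and $\kappa$. It would be interesting to know whether the nearly optimal dependence obtained in \cite{CLY} for sampled entries is also attainable by a Riemannian method for sampled distances.

\appendix

\section{Sums over Pairs and the Non-Commutative Bernstein Inequality}\label{app:pairs}

\begin{thm}[Matrix Bernstein Inequality {\cite[Theorem 1.6]{Tropp}}]\label{thm:bernstein}
Let $\A_1,\dots,\A_m$ be independent mean-zero $d\times d$ random matrices with $\|\A_k\|\leq c$. Suppose that $\sum_k\mathbb{E}\A_k\A_k^\top$ and $\sum_k\mathbb{E}\A_k^\top\A_k$ have norm at most $v$. Then, for $t>0$,
\[
\mathbb{P}\left(\Big\|\sum_k\A_k\Big\|\geq t\right)\leq2d\exp\left(-\frac{t^2/2}{v+ct/3}\right).
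\]
\end{thm}

\begin{lem}[Sums over Sampled Pairs]\label{lem:pairs}
Let $k\leq2n$ and $s\leq1/10$. For each $\al=(i,j)\in\univ$, let $\M_{\al}$ be a fixed $n\times n$ array of $k\times k$ blocks that vanishes outside the blocks indexed by $\{i,j\}\times\{i,j\}$. If $\|\M_{\al}\|\leq b$ for all $\al$, then with probability at least $1-n^{1-\beta}$,
\[
\|\dev_\Omega(\M_{\al})\|\leq2bns.
\]
\end{lem}
\begin{proof}
Scale so that $b=1$. Let $\bm{\Pi}_{\al}$ be the coordinate projector onto blocks $i$ and $j$. For uniform $\al$,
\[
\M_{\al}\M_{\al}^\top\preceq\bm{\Pi}_{\al},\qquad\M_{\al}^\top\M_{\al}\preceq\bm{\Pi}_{\al},\qquad\mathbb{E}\,\bm{\Pi}_{\al}=\frac2n\I.
\]
Subtracting the mean only decreases second moments. So Theorem~\ref{thm:bernstein} applies to the matrices $\M_{\al}-\mathbb{E}\M_{\al}$, $\al\in\Omega$, with $c=2$ and $v=2m/n$. At $t=4ms/n$, the failure probability is at most
\[
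4n^2\exp\left(-\frac{4\beta\log n}{1+4s/3}\right)\leq4n^{2-7\beta/2}\leq n^{1-\beta}.
\]
Finally, $Lt/m\leq2ns$.
\end{proof}

\section{Restricted Isometry Results}\label{app:rip}

\begin{lem}[Isometry for Displacements]\label{lem:disp}
Fix $\Ph\in\real^{n\times2n}$ and let $s\leq1/10$. With probability at least $1-n^{1-\beta}$,
\[
|\la\Z,\Eo\Y\ra|\leq4ns\,\|\Ph\|_{2,\infty}^2\|\B\|_\fro\|\C\|_\fro
\]
simultaneously for all $\B,\C\in\real^{2n\times n}$ such that $\Y=\sym(\Ph\B)$ and $\Z=\sym(\Ph\C)$ lie in $\Sc$.
\end{lem}
\begin{proof}
Let $\bm{b}_i$ and $\bm{c}_i$ be the columns of $\B$ and $\C$. For $\al=(i,j)$, define a bilinear form on all of $\real^{2n\times n}$ by
\[
f_{\al}(\C,\B)=-\tfrac12\left(\Ph^{(i)}\bm{c}_j+\Ph^{(j)}\bm{c}_i\right)\cdot\left(\Ph^{(i)}-\Ph^{(j)}\right)(\bm{b}_i-\bm{b}_j).
\]
It involves only columns $i$ and $j$, and
\[
|f_{\al}(\C,\B)|\leq\|\Ph\|_{2,\infty}^2\left(\|\bm{c}_i\|_2+\|\bm{c}_j\|_2\right)\left(\|\bm{b}_i\|_2+\|\bm{b}_j\|_2\right)\leq2\|\Ph\|_{2,\infty}^2\|\B\|_\fro\|\C\|_\fro.
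\]
Hence Lemma~\ref{lem:pairs} applies to the matrices of these forms, with $b=2\|\Ph\|_{2,\infty}^2$. When $\Y,\Z\in\Sc$, \eqref{eq:dual} gives $f_{\al}(\C,\B)=\la\Z,\va\ra\la\Y,\wa\ra$, and so $\la\Z,\Eo\Y\ra=\dev_\Omega(f_{\al}(\C,\B))$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rip}}
\begin{proof}
By \eqref{eq:split}, every $\Z\in\K_\rho$ equals $\sym(\Ph\C)$ with
\[
\Ph=\begin{bmatrix}\Pb_X&\rho\I\end{bmatrix},\qquad
\C=\begin{bmatrix}\Pb_X\Z(\I+\Q_X)\\ \rho^{-1}\Q_X\Z\Q_X\end{bmatrix},\qquad\|\C\|_\fro\leq2\|\Z\|_\fro.
\]
Since $\|\Ph\|_{2,\infty}^2\leq\frac{\nu r}{128n}+\rho^2$, Lemma~\ref{lem:disp} gives $\eta(\rho)\leq16ns\left(\frac{\nu r}{128n}+\rho^2\right)$.
\end{proof}

\section{Proof of Local Convergence (Theorem~\ref{thm:local})}\label{app:local}

The following lemma serves both algorithms.

\begin{lem}[One Step]\label{lem:step}
Let $\Y\in\Sc$ have rank $r$, put $\De=\X-\Y$, and suppose that $\|\De\|_\fro\leq\rho\sigma$.
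\begin{enumerate}[label=(\alph*)]
\item We have $\|\Pb_X-\Pb_Y\|_\fro\leq\sqrt2\,\rho$, and $\K_\rho$ contains both $\De$ and $\T_Y$.
\item If $\|\Pty\Eo\De\|_\fro\leq\eta\|\De\|_\fro$ and $\W=\Y+\tau\frac Lm\Pty\Ro\De$ with $\tau\geq0$, then
\[
\|\Hr(\W)-\X\|_\fro\leq2\|\W-\X\|_\fro\leq2\left(|\tau-1|+\tau\eta+\rho\right)\|\De\|_\fro.
\]
\end{enumerate}
\end{lem}
\begin{proof}
For any two orthogonal projectors of rank $r$,
\begin{equation}\label{eq:angles}
\|\Q_Y\Pb_X\|_\fro^2=\|\Q_X\Pb_Y\|_\fro^2=\tfrac12\|\Pb_X-\Pb_Y\|_\fro^2=r-\la\Pb_X,\Pb_Y\ra.
\end{equation}
Here this number is at most $\rho^2$, because $\Q_Y\Pb_X=\Q_Y\De\X^+$. Next, $\De\Q_Y=\X\Q_Y$ and $\De\Q_X=-\Y\Q_X$, so
\begin{equation}\label{eq:ranges}
\De\Q_Y=\Pb_X\De\Q_Y,\qquad\De\Q_X=\Pb_Y\De\Q_X.
\end{equation}
Thus $\Q_Y\De\Q_Y$ and $\Q_X\De\Q_X$ have Frobenius norm at most $\rho\|\De\|_\fro$. For $\Z\in\T_Y$, \eqref{eq:split} gives $\|\Q_X\Z\Q_X\|_\fro\leq\|\Q_X\Pb_Y\|\cdot\sqrt2\|\Z\|_\fro$. This proves (a). Part (b) follows from \eqref{eq:EY} and the triangle inequality applied to
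\begin{equation}\label{eq:identity}
\W-\X=(\tau-1)\Pty\De+\tau\Pty\Eo\De-\Q_Y\De\Q_Y.\qedhere
\end{equation}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Let $\eta=4\varepsilon_0$, and suppose that $\De=\X-\X_l$ has $\|\De\|_\fro\leq\rho\sigma$. By Lemma~\ref{lem:step}(a) and \eqref{eq:criterion},
\[
\|\Ptl\Eo\De\|_\fro\leq\eta\|\De\|_\fro,\qquad\left|\tfrac Lm\la\Z,\Ro\Z\ra-\|\Z\|_\fro^2\right|\leq\eta\|\Z\|_\fro^2\quad\text{for }\Z\in\T_l.
\]
Taking $\Z=\Ptl\G_l$ shows that $\tau=\frac mL\alpha_l$ lies in $[\frac1{1+\eta},\frac1{1-\eta}]$. By Lemma~\ref{lem:step}(b), the step multiplies the error by at most $\frac{4\eta}{1-\eta}+2\varepsilon_0\leq\delta$. Induction gives \eqref{eq:linear}.

For the last assertion, let $q=n\sqrt{\beta\nu r\log(n)/m}\geq1$, so that $\rho=\varepsilon_0/(16n^{1/4}q)\leq\varepsilon_0$. Write $\Eo$ in blocks with respect to $\Sc=\T\oplus\T^\perp$. By \eqref{eq:old}, the block on $\T$ has norm at most $\varepsilon_0$, each off-diagonal block has norm at most $1+4q/\sqrt3\leq4q$, and the block on $\T^\perp$ has norm at most $2+6\sqrt n\,q\leq8\sqrt n\,q$. A unit element of $\K_\rho$ has a component of norm at most $\sqrt2\rho$ in $\T^\perp$. Therefore
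\[
\eta(\rho)\leq\varepsilon_0+8\sqrt2\,q\rho+16\sqrt n\,q\rho^2\leq\varepsilon_0+\frac{\varepsilon_0}{\sqrt2}+\frac{\varepsilon_0^2}{16}\leq2\varepsilon_0.\qedhere
\]
\end{proof}

\section{Initialization Results}\label{app:init}

\subsection{Proof of Lemma~\ref{lem:init}}\label{app:onestep}
\begin{proof}
For $\Y\in\Sc$ we have $\Eo\Y=\J\N_\Omega(\Y)\J$, where
\[
\N_\Omega(\Y)=\dev_\Omega\left(-\tfrac12\la\Y,\wa\ra(\e_{ij}+\e_{ji})\right).
\]
Lemma~\ref{lem:pairs}, with $k=1$ and $b=2\|\X\|_\infty$, gives
\begin{equation}\label{eq:spectral}
\|\Eo\X\|\leq\|\N_\Omega(\X)\|\leq4ns\|\X\|_\infty\leq4\kappa\mu_1\sqrt r\,s\,\sigma.
\end{equation}
As $\X_0-\X$ has rank at most $2r$, \eqref{eq:EY} yields $\|\X_0-\X\|_\fro\leq2\sqrt{2r}\,\|\Eo\X\|\leq12\kappa\mu_1rs\,\sigma$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:resample}}\label{app:resample}

\begin{lem}[Trimming]\label{lem:trim}
Let $\Z\in\Sc$ have rank $r$, with $\|\Z-\X\|_\fro\leq\rho\sigma$ and $\rho\leq1/32$. Then $\Y=\mathtt{trim}(\Z)$ has rank $r$, and
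\[
\|\Y-\X\|_\fro\leq\tfrac54\kappa\rho\sigma,\qquad\|\Pb_Y\|_{2,\infty}\leq2.1\,a.
\]
\end{lem}
\begin{proof}
If $\gamma_i<1$ in \eqref{eq:trim}, then $\|\V^{(i)}\|_2>a\geq\sqrt{128}\,\|\U^{(i)}\|_2$, and so
\[
\sqrt{128}\,(1-\gamma_i)\|\U^{(i)}\|_2\leq(1-\gamma_i)\|\V^{(i)}\|_2=\|\V^{(i)}\|_2-a\leq\|(\Pb_Z-\Pb_X)^{(i)}\|_2.
\]
Summing squares and using Lemma~\ref{lem:step}(a) gives $\|(\I-\Ga)\V\|_\fro\leq\sqrt2\rho$ and $\|(\I-\Ga)\U\|_\fro\leq\rho/8$. Hence
\[
\|\Y-\X\|_\fro\leq\|\Ga\Z\Ga-\X\|_\fro\leq\|\Z-\X\|_\fro+2\|(\I-\Ga)\X\|_\fro\leq\left(1+\tfrac\kappa4\right)\rho\sigma.
\]
The matrix $\A=\J\Ga\V$ satisfies $\|\A-\V\|\leq\sqrt2/32$ and $\|\A\|_{2,\infty}\leq2a$. It therefore has rank $r$ and $\|\A^+\|\leq1.05$. Since $\Y=\A\La_Z\A^\top$, we have $\Pb_Y=\A\A^+$, which gives the remaining claims.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:resample}]
With $\hat s=\sqrt{\beta n\log(n)/\hat m}$, condition \eqref{eq:batch} reads
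\begin{equation}\label{eq:shat}
\kappa\nu r\hat s\leq\frac1{169},\qquad\kappa^3\mu_1r\hat s\leq\frac1{384}.
\end{equation}
The case $l=0$ is Lemma~\ref{lem:init}. Suppose that $\|\Z_l-\X\|_\fro\leq\rho\sigma$ with $\rho=2^{-l}/(32\kappa^2)$. Put $\Y=\mathtt{trim}(\Z_l)$ and $\De=\X-\Y$. By \eqref{eq:ranges}, $\De=\sym(\Ph\B)$ with
\[
\Ph=\begin{bmatrix}\Pb_X&\Pb_Y\end{bmatrix},\qquad\B=\begin{bmatrix}\Pb_X\De\\ \De\Q_X\end{bmatrix},\qquad\|\B\|_\fro=\|\De\|_\fro.
\]
By \eqref{eq:split}, every unit element of $\T_Y$ is $\sym(\Ph\C)$ for some $\C$ with $\|\C\|_\fro\leq\sqrt2$. The matrix $\Ph$ is independent of $\Omega_{l+1}$, and $\|\Ph\|_{2,\infty}^2\leq\frac92a^2$ by Lemma~\ref{lem:trim}. Conditionally on the earlier batches, Lemma~\ref{lem:disp} therefore gives
\[
\|\Pty\mathcal{E}_{\Omega_{l+1}}\De\|_\fro\leq18\sqrt2\,\nu r\hat s\,\|\De\|_\fro\leq\frac{2}{13\kappa}\|\De\|_\fro,
\]
except with probability $n^{1-\beta}$. Lemma~\ref{lem:step}(b), with $\tau=1$ and radius $\frac54\kappa\rho$, now yields
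\begin{equation}\label{eq:half}
\|\Z_{l+1}-\X\|_\fro\leq2\|\W-\X\|_\fro\leq2\left(\frac{2}{13\kappa}+\frac54\kappa\rho\right)\frac54\kappa\rho\sigma\leq\left(\frac5{13}+\frac{25}{256}\right)\rho\sigma\leq\frac{\rho\sigma}{2}.
\end{equation}
A union bound over the $S+1$ batches completes the proof.
\end{proof}

\section{Trimming without Centering}\label{app:idle}

All results are now proved for the centered map \eqref{eq:trim}. This appendix is needed only to cover the uncentered map printed in \cite{SCT}. Contraction towards $\X$ can fail outside $\Sc$: the Gram matrix of a translated configuration has the correct distances, so no gradient step moves it. We show that, with high probability, trimming never changes an iterate, so the iterates never leave $\Sc$.

\begin{lem}\label{lem:idle}
Assume \eqref{eq:batch}. Outside the failure events in the proof of Lemma~\ref{lem:resample} and a further event of probability at most $Sn^{1-\beta}$, we have $\|\Pb_{Z_l}\|_{2,\infty}\leq a$ for all $l<S$. In that case $\Ga=\I$ in every round, and Algorithm~\ref{alg:resample} has the same output with or without the factors $\J$.
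\end{lem}
\begin{proof}
We use two row bounds. First, fix $\Y\in\Sc$ and $\A\in\real^{n\times n}$. Apply Lemma~\ref{lem:pairs} to the block-diagonal matrices whose $i$-th and $j$-th blocks are $-\frac12\la\Y,\wa\ra\e_1\A^{(j)}$ and $-\frac12\la\Y,\wa\ra\e_1\A^{(i)}$. For a batch $\Omega_l$, this gives
\begin{equation}\label{eq:rows}
\|\N_{\Omega_l}(\Y)\A\|_{2,\infty}\leq4n\hat s\,\|\Y\|_\infty\|\A\|_{2,\infty},
\end{equation}
except with probability $n^{1-\beta}$. Second, let $\Z=\Hr(\X+\E)$ with $\E\in\Sc$ and $\|\E\|\leq\sigma/10$. Then $\|\Z^+\|\leq10/(9\sigma)$ and $\Pb_Z=(\X+\E)\Z^+$. It follows that $\Pb_Z=\Pb_X(\Pb_Z-\E\Z^+)+\E\Pb_Z\Z^+$, and hence
\begin{equation}\label{eq:eigrows}
\|\Pb_Z\|_{2,\infty}\leq\frac{10}{9}\left(\frac a{11}+\frac{\|\E\Pb_Z\|_{2,\infty}}{\sigma}\right).
\end{equation}

\emph{The first iterate.} Write $\N=\N_{\Omega_0}(\X)$, $\W=\X+\J\N\J$, $\Pb=\Pb_{Z_0}$, $\Q=\I-\Pb$, and $\zeta=\sigma/96$. By \eqref{eq:spectral} and \eqref{eq:shat}, $\|\N\|\leq4n\hat s\|\X\|_\infty\leq\zeta$. Fix $i$ and let $\g=\N\e_i$. Zeroing row and column $i$ of $\N$ gives $\N'=\N-\e_i\g^\top-\g\e_i^\top$, with $\|\N'\|\leq\|\N\|$. Put
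\[
\W'=\X+\J\N'\J,\qquad\Z'=\Hr(\W'),\qquad\Pb'=\Pb_{Z'},\qquad h=\|\Pb'\|_{2,\infty}.
\]
Let $d$ count the samples of $\Omega_0$ that contain $i$. These samples determine $\g$ and the others determine $\Pb'$, so $\g$ and $\Pb'$ are independent given $d$. For each value $d_0$, \eqref{eq:rows} with $4\beta$ in place of $\beta$ therefore gives
\[
\mathbb{P}\left(\|\g^\top\Pb'\|_2>2\zeta h,\ d=d_0\right)\leq\sup_{\A}\ \mathbb{P}\left(\|\g^\top\A\|_2>2\zeta\|\A\|_{2,\infty},\ d=d_0\right)\leq n^{1-4\beta}.
\]
There are at most $n^3$ pairs $(i,d_0)$. So $\|\g^\top\Pb'\|_2\leq2\zeta h$ for every $i$, except with probability $n^{4-4\beta}\leq n^{1-\beta}$.

On this event, $(\W-\W')\Pb'=\J(\e_i\g^\top+\g\e_i^\top)\Pb'$ has Frobenius norm at most $3\zeta h$. As in the Davis--Kahan argument,
\[
\Q\Pb'=\big[(\W-\Z_0)\Q\Pb'-\Q(\W-\W')\Pb'\big](\Z')^+,
\]
where $\|\W-\Z_0\|\leq\zeta$ and $\|(\Z')^+\|\leq1/(\sigma-\zeta)$. Thus $\|\Q\Pb'\|_\fro\leq3\zeta h/(\sigma-2\zeta)$, and \eqref{eq:angles} gives $\|\Pb-\Pb'\|_\fro\leq h/2$. Consequently $h\leq2\|\Pb\|_{2,\infty}$ and
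\[
\|\g^\top\Pb\|_2\leq2\zeta h+\zeta h/2\leq5\zeta\|\Pb\|_{2,\infty}.
\]
This holds for every $i$, so $\|\J\N\J\Pb\|_{2,\infty}\leq10\zeta\|\Pb\|_{2,\infty}$. Now \eqref{eq:eigrows} gives $\|\Pb\|_{2,\infty}\leq a$.

\emph{Later iterates.} Suppose that the claim holds for $l$. Then $\Y=\mathtt{trim}(\Z_l)=\Z_l$, and $\De=\X-\Y$ satisfies $\|\De\|\leq\sigma/32$ and $\|\De\|_\infty\leq a^2(\|\X\|+\|\Y\|)\leq3a^2\kappa\sigma$. Let $\E=\W-\X$ with $\W$ as in \eqref{eq:half}, so that $\|\E\|\leq\sigma/128$. By \eqref{eq:identity} and \eqref{eq:ranges},
\[
\E=\J\N_{\Omega_{l+1}}(\De)\Pb_Y+\Pb_Y\E\Q_Y+(\Pb_Y-\Pb_X)\De\Q_Y.
\]
Apply \eqref{eq:rows} conditionally on the earlier batches and use \eqref{eq:shat}. Except with probability $n^{1-\beta}$,
\[
\|\E\|_{2,\infty}\leq\left(24\kappa\nu r\hat s+\frac1{128}+\frac1{16}\right)a\sigma\leq\frac{a\sigma}{2}.
\]
By \eqref{eq:eigrows}, the claim holds for $l+1$. We have excluded one event for each of $\Z_0,\dots,\Z_{S-1}$.
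\end{proof}

\end{document}
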